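# Random Matrix Laws for the Capacity of Deterministic Electromagnetic Cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute from Maxwell's equations the high-frequency capacity of a fixed cavity with perfectly conducting walls and uniform damping. Only the antennas are random. They are non-loading point dipoles, of order $\omega^2$ in number at frequency $\omega$, placed and oriented independently in two disjoint interior regions. If almost every billiard ray is regular and non-periodic, the limiting mutual information is the value of a control problem for a Kalman filter running along the rays. Lossless cavities are included, at frequencies where the modal density is $O(\omega^2)$. We then let the antenna densities and the damping tend to zero together. The result depends on the cavity only through its volume, for all densities and damping rates, if and only if almost every ray is equidistributed in space. This universal law has the large-array Rayleigh fading formula as its strongly damped limit. Without damping it gives $2\log(1+\sqrt\rho)$ nats per transmit antenna for arrays of equal size, $\rho$ being the normalized signal to noise ratio.

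**Key words:** Maxwell Equations, Channel Capacity, MIMO, Billiards, Riccati Equation, Random Matrices.

**Subject Classification:** 35Q61, 94A40, 60B20, 81Q50, 93E11.

## 1 Introduction

The linear growth of MIMO capacity with the number of antennas was found for channel matrices with independent Gaussian entries [2, 3, 4]. A physical channel matrix, however, consists of samples of a single Green's function. Ahmed, Rezaei and Loyka [1] therefore replaced the statistical model by the field equations of a cavity with current sources and noisy field sensors, and studied the existence and optimality of source measures. This leaves open the value of the capacity, and whether the Gaussian formulas follow from the field equations at all.

We answer both questions for $n$ transmit and $m$ receive dipoles placed at random, with $n$ and $m$ of order $\omega^2$. As in [1], the antennas do not load the cavity. Theorem 4.1 gives the limit as $\omega\to\infty$ when almost every ray is regular and non-periodic, under an additional bound on the mode count if there is no damping. Theorem 5.1 takes a second limit, in which $n/\omega^2$, $m/\omega^2$ and the damping rate $\sigma$ tend to zero proportionally. If the rays equidistribute in the cavity $\Omega$, the mutual information is then asymptotic to
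$$
\min_{0<p,q\le1}\Big\{2\sqrt{M^2+\rho\,nm\,pq}-2M+n\,\ell(p)+m\,\ell(q)\Big\},
$$
where $M=\sigma|\Omega|\omega^2/\pi$ and $\ell(p)=p-1-\log p$. The Rayleigh formula is the case $M\gg n,m$, and $M=0$ is the lossless cavity. Equidistribution is also necessary for this law to hold in general. Chaos is not necessary, since a rectangular box qualifies.

Earlier treatments of fixed environments count modes or give upper bounds [5, 6, 7]. Random matrix formulas for scattering environments have been obtained by postulating random steering vectors [8], or random modes and levels [9, 10]. For random points in free space there are approximate spectral laws [11] and rigorous estimates of the number of degrees of freedom [12]. A matrix transport equation related to our Riccati equation was derived for disordered media by the replica method [13]. Gaussian local statistics have been proved for generic Lagrangian states in negative curvature [14]. We know of no previous proof of a random matrix capacity law for a fixed cavity.

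The proofs borrow the adaptive interpolation of Barbier and Macris [15], the use of non-periodic rays in trace asymptotics [16, 17], and velocity averaging [18]. Section 2 passes from fields to rays. Section 3 formulates the communication problem and compares random arrays with distributed antennas. The capacity is found in section 4 and the universal law in section 5. Section 6 discusses the scope of the results.

**Some notations:** The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Constants $C$ do not depend on $\omega$, and
$$N=\omega^2/\pi .$$
The sphere $S^2$ carries its uniform probability measure, and $\Theta(k)$ is the orthogonal projection onto $k^\perp$. We write $f(s)=\int\hat f(t)e^{-its}dt$ and $|f|_*=\sup_s(1+s^2)|f(s)|$. Differentiation along a segment gives
$$
|\log\det(1+X^*X)-\log\det(1+Y^*Y)|\le2(\|X\|_2+\|Y\|_2)\|X-Y\|_2. \tag{1}
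$$

## 2 Channel Dynamics

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with piecewise smooth boundary. The transmit and receive antennas will have bounded densities $\alpha,\beta\ge0$, with disjoint compact supports in $\Omega$ and positive integrals $a,b$. Let $K$ be the union of the supports. Fix $\chi\in C_c^\infty(\Omega;[0,1])$ equal to one near $K$. Fix $\delta>0$ such that $2\delta$ is smaller than both $\operatorname{dist}(\operatorname{supp}\alpha,\operatorname{supp}\beta)$ and $\operatorname{dist}(\operatorname{supp}\chi,\partial\Omega)$.

### 2.1 Field Dynamics

With unit speed of light and damping rate $\sigma\ge0$, the fields satisfy
$$
(\partial_t+\sigma)\mathbf E=\nabla\times\mathbf B-\mathbf J,\qquad(\partial_t+\sigma)\mathbf B=-\nabla\times\mathbf E,\qquad\mathbf n\times\mathbf E|_{\partial\Omega}=0 .
$$
Let $L=\operatorname{curl}\operatorname{curl}$, with form domain $H_0(\operatorname{curl})$. Its positive spectrum consists of eigenvalues $\omega_k^2\to\infty$ with real orthonormal modes $\psi_k$. A current of frequency $w$ produces the field $\mathbf E=i\zeta(L-\zeta^2)^{-1}\mathbf J$, where $\zeta=w+i\sigma$.

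We extend fields on $\Omega$ by zero, put $D=-i\nabla$, and define on $L^2(\mathbb R^3;\mathbb C^3)$
$$
[f]=\sum_kf(\omega_k-\omega)\,\psi_k\psi_k^*,\qquad[f]_0=f(|D|-\omega)\,\Theta(D).
$$
For $f(s)=e^{-its}$ these operators are denoted by $U(t)$ and $U_0(t)$. For the indicator of $[-R,R]$ we write $\Pi$ in place of $[f]$. A Schwartz function is called *short* if $\operatorname{supp}\hat f\subset[-\delta/4,\delta/4]$.

**Lemma 2.1** Let $V$ be a bounded matrix field supported in $\operatorname{supp}\chi$.

(a) On $\operatorname{supp}\chi$ we have $\sum_k|f(\omega_k-\omega)|^2|\psi_k(x)|^2\le CN|f|_*^2$. Hence $\|[f]V\|_2\le C\sqrt N|f|_*\|V\|_{L^2}$.

(b) If $f$ is short, then $\|([f]-[f]_0)\chi\|_2=O(1)$ and $\|[f]_0\chi\|_1=O(N)$.

(c) If $V$ is Hermitian, then $\|\Pi V\Pi\|_2\le C_R\sqrt N\,\|V\|_{H^{-1/2}}$ for large $\omega$.

**Proof.** For short $f$ and $\mu>0$ put
$$f^\mu(\lambda)=(\lambda/\mu)^2\big(f(\lambda-\mu)+f(-\lambda-\mu)\big).$$
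This function is even, is short, and vanishes at zero. By finite speed of propagation, $f^\mu(\sqrt L)$ agrees with $f^\mu(|D|)\Theta(D)$ on fields supported near $\operatorname{supp}\chi$.

Choose $f\ge0$ with $f\ge1$ on $[-1,1]$ and compare the two kernels on the diagonal. This gives $\sum_{|\omega_k-\mu|\le1}|\psi_k(x)|^2\le C\mu^2$ for $\mu\ge2$. The finitely many lower modes are smooth in $\Omega$, and summation over unit intervals proves (a).

On $\lambda>0$ the difference $f^\omega(\lambda)-f(\lambda-\omega)$, as a function of $\lambda-\omega$, has $|\cdot|_*$ norm $O(1/\omega)$. Thus (a) and its free space analogue give the first part of (b). For the second part we use the Birman–Solomyak bound [19, Theorem 4.5]: $\|h(D)\chi\|_1$ is at most a constant times the sum of $\sup|h|$ over the unit cubes.

For (c), choose $f\ge0$ with $f\ge2$ on $[-R,R]$. Then $\Pi\le\Phi:=f^\omega(\sqrt L)$ for large $\omega$, so that
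$$
\operatorname{tr}(V\Pi V\Pi)\le\operatorname{tr}(V\Phi V\Phi)\le C\int|\hat V(q)|^2\int f^\omega(|k|)f^\omega(|k+q|)\,dk\,dq .
$$
The inner integral is $O(N)$ by Cauchy–Schwarz. In the coordinates $|k|$, $|k+q|$ it is also at most $2\pi|q|^{-1}\big(\int_0^\infty f^\omega(r)\,r\,dr\big)^2\le CN/|q|$. This proves (c). $\bullet$

We need the kernel $\Gamma_\zeta(y,x)$ of $\zeta(L-\zeta^2)^{-1}$ for $x\in\operatorname{supp}\alpha$ and $y\in\operatorname{supp}\beta$. Let $\vartheta$ be a smooth nondecreasing function, zero for $t\le\delta/2$ and one for $t\ge\delta$. For $\operatorname{Im}s<0$ put
$$
\gamma(s)=i\int\vartheta(t)e^{-its}dt=\frac1s\int\vartheta'(t)e^{-its}dt .
$$
The last expression is meromorphic, has one simple pole, and decreases rapidly at infinity in horizontal strips.

For $\operatorname{Im}\zeta>0$ we have $\zeta(L-\zeta^2)^{-1}=i\int_0^\infty e^{i\zeta t}\cos(t\sqrt L)\,dt$. No signal passes between the two supports in time $\delta$, so we may insert $\vartheta(t)$ in this integral. We may also apply $\zeta^{-2}\operatorname{curl}\operatorname{curl}$, which leaves the field unchanged away from its source. This removes the null space of $L$ and gives
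$$
\Gamma_\zeta(y,x)=\sum_k\frac{\omega_k^2}{2\zeta^2}\big(\gamma(\omega_k-\zeta)+\gamma(-\omega_k-\zeta)\big)\psi_k(y)\psi_k(x)^T. \tag{2}
$$
By analytic continuation, (2) holds whenever $\zeta^2$ is outside the spectrum of $L$.

### 2.2 Ray Dynamics

Let $Z=\Omega\times S^2$. The billiard ray from $z=(x,\theta)$ is denoted by $z_t=(x_t,\theta_t)$. It is *regular* if it has finitely many reflections in each bounded time interval, all of them transversal and at smooth points of the wall. The flow preserves $dz=dx\,d\theta$. We assume throughout:

**(A)** Almost every ray is regular and not periodic.

Let $O_t:\theta^\perp\to\mathbb C^3$ be the product of the mirror reflections met up to time $t$. It is an isometry onto $\theta_t^\perp$. A matrix field $V$ is seen along the ray as the $2\times2$ matrix
$$V(t)=V(t,z)=O_t^*V(x_t)O_t .$$

Put $\operatorname{Op}(c)=c(x,D/\omega)$. A matrix symbol $c\in C_c^\infty(\Omega\times(\mathbb R^3\setminus0))$ is *transverse* if $\Theta c=c$. For a matrix symbol $v$ in $C_c^\infty(\Omega\times(\mathbb R^3\setminus0))$ or in $C_c^\infty(\Omega)$, let $v_t(x,|k|\theta)=O_t^*v(x_t,|k|\theta_t)O_t$.

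**Lemma 2.2 (Geometrical Optics)** Let $c$ be transverse. Suppose that the rays from its support are regular on an open time interval containing $0$ and $t$. Then, in operator norm,
$$U(-t)\operatorname{Op}(v)U(t)\operatorname{Op}(c)=\operatorname{Op}(v_tc)+o(1).$$
If these rays do not meet the wall in that interval, then $U(t)\operatorname{Op}(c)=U_0(t)\operatorname{Op}(c)+o(1)$.

This is the classical Egorov theorem for transversally reflected rays. See [20] for scalar fields and [21] for the reflection of systems. We recall why the scalar construction applies here.

Up to $O(\|u\|/\omega)$, the field $\operatorname{Op}(c)u$ is the curl of a field compactly supported in $\Omega$, so it may be taken in the closed span of the modes. There $L$ coincides with the self-adjoint vector Laplacian with boundary conditions $\mathbf n\times\mathbf E=0$ and $\operatorname{div}\mathbf E=0$. The eikonal and transport equations for this operator are scalar.

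At a transversal reflection, and at each order in $1/\omega$, the first boundary condition determines the tangential part of the reflected amplitude. The second determines its normal part, because the phase has nonzero normal derivative. At leading order the tangential part changes sign and the normal part is preserved. The energy estimate controls the error. Composing finitely many short time steps, one obtains to leading order the scalar reflected propagator multiplied by $\pm O_t$, and the sign cancels in the conjugation.

**Theorem 2.3** Let $k\ge2$. Let $g_1,\dots,g_k$ be Schwartz functions and $V_1,\dots,V_k$ bounded matrix fields supported in $K$. Then, with $s_0=s_k=0$,
$$
\frac1N\operatorname{tr}\big([g_1]V_1\cdots[g_k]V_k\big)\to\int_Z\int_{\mathbb R^{k-1}}\prod_{j=1}^k\hat g_j(s_{j-1}-s_j)\operatorname{tr}\big(V_1(s_1)\cdots V_k(s_k)\big)\,ds\,dz .
$$

**Proof.** Estimate two of the factors $[g_j]V_j$ by Lemma 2.1(a) and the others in operator norm. This shows that, uniformly in $\omega$, the left side is continuous under bounded $L^2$ approximation of the $V_j$ and Schwartz approximation of $g_1$. So is the right side. We may therefore suppose that the $V_j$ are smooth and supported where $\chi=1$. We may also suppose that $g_1=f^2g$ with $f$ real and short, by dilating a short function with value one at the origin.

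The left side is now the integral, against $\hat g(t_1)\hat g_2(t_2)\cdots\hat g_k(t_k)$, of
$$
N^{-1}\operatorname{tr}\big([f]U(t_1)V_1\cdots U(t_k)V_k\chi[f]\big). \tag{3}
$$
This is bounded by Lemma 2.1(a). Fix the $t_j$, and put $t=\sum t_j$ and $s_j=t_{j+1}+\dots+t_k$ for $j\ge1$. We claim that (3) converges to
$$
\widehat{f^2}(-t)\int_Z\operatorname{tr}\big(V_1(s_1)\cdots V_k(s_k)\big)dz. \tag{4}
$$
The theorem then follows by dominated convergence, since the integral in $t_1$ produces $\hat g_1(-s_1)$.

Approximate $\chi\Theta$ in $L^2(Z)$ by a symbol $c=c_0\Theta$ with $c_0$ scalar. By (A), we can take $c$ to be a finite sum of terms, each supported as close as we wish to a regular non-periodic point. By Plancherel's theorem and Lemma 2.1(b), replacing $\chi[f]$ by $\operatorname{Op}(c)[f]_0$ changes (3) by at most $C\|\chi-c_0\|_{L^2(Z)}+o(1)$. It therefore suffices to treat one term $c$, with the factor $c_0$ inserted in (4).

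Lemma 2.1(b), with a slightly larger cutoff, allows us to write $\operatorname{Op}(c)[f]_0$ as $\operatorname{Op}(c)$ times an operator of trace norm $O(N)$, up to a negligible remainder. Errors that are $o(1)$ in operator norm may thus be ignored. Apply Lemma 2.2 $k$ times and then Lemma 2.1(b). The trace becomes $N^{-1}\operatorname{tr}(U(t)Y)+o(1)$, where
$$
Y=[f]_0\operatorname{Op}(d)[f]_0,\qquad d=V_1(s_1)\cdots V_k(s_k)\,c .
$$
Let $d'$ be a transverse symbol equal to $\Theta$ near the set swept out by $\operatorname{supp}d$ at times $|r|\le\delta/4$, and supported close to that set. Since $[f]_0=\int\hat f(r)U_0(r)dr$, free propagation gives $\|Y-\operatorname{Op}(d')Y\operatorname{Op}(d')\|_1=o(N)$.

If $|t|\le\delta/2$, Lemma 2.2 lets us replace $U(t)$ by $U_0(t)$. The trace is then explicit:
$$
\frac1{(2\pi)^3N}\iint\operatorname{tr}d(x,k/\omega)\,f(|k|-\omega)^2e^{-it(|k|-\omega)}dx\,dk\to\widehat{f^2}(-t)\int_Z\operatorname{tr}d\,dz .
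$$
If $|t|>\delta/2$, then $\widehat{f^2}(-t)=0$. A segment of length $\delta/2$ of a non-periodic ray is disjoint in phase space from its translate by $t$. So $d'_td'=0$ when the supports are small enough, and Lemma 2.2 gives $\operatorname{Op}(d')U(t)\operatorname{Op}(d')=o(1)$. By cyclicity, $\operatorname{tr}(U(t)Y)=o(N)$. This proves (4). $\bullet$

## 3 Formulation of the Communication Problem

### 3.1 Dipole Arrays

**Transmit End:** There are $n$ dipoles $\xi_j=(x_j,e_j)\in\Omega\times S^2$, with $n/N\to a$. The signals $u_j$ produce the current $\mathbf J=\sum_ju_j(t)e_j\delta_{x_j}$.

**Receiver End:** There are $m$ sensors $\xi_i'=(y_i,e_i')$, with $m/N\to b$. They observe $e_i'\cdot\mathbf E(t,y_i)$ in independent white noises of equal intensity.

The $x_j$ have probability density $\alpha/a$, the $y_i$ have density $\beta/b$, and the orientations are uniform. All these choices are independent and are made once. The resulting channel is known at both ends.

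We divide the transfer matrix by $\omega^2/6\pi=N/6$, the radiation resistance of a unit dipole in free space, and drop a constant phase. Thus we put
$$
H(\zeta)_{ij}=\frac6N\,e_i'\cdot\Gamma_\zeta(y_i,x_j)e_j,\qquad F(\zeta)=\log\det\big(1+\rho H(\zeta)^*H(\zeta)\big).
$$
The signals occupy the band $[\omega-1,\omega+1]$. Any other fixed width is obtained by changing the unit of length. Per unit bandwidth, the information rate of a white Gaussian source and the capacity at total power $rN$ are given by the usual expressions
$$
I_\omega(\rho)=\frac12\int_{-1}^1F(\omega+\tau+i\sigma)\,d\tau,\qquad C_\omega(r)=\sup_Q\frac12\int_{-1}^1\log\det(1+HQH^*)\,d\tau .
$$
Here $H=H(\omega+\tau+i\sigma)$, $Q(\tau)\ge0$, and $\frac12\int\operatorname{tr}Q\,d\tau\le rN$. We take these expressions as definitions, also for $\sigma=0$, when $H$ has poles in the band.

### 3.2 Distributed Antennas and Filtering along a Ray

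Let $A,B\ge0$ be bounded real matrix fields supported in $\operatorname{supp}\alpha$ and $\operatorname{supp}\beta$ respectively. With each ray we associate the system on $\theta^\perp$
$$
dX=-\sigma X\,dt+A(t)^{1/2}dw_1,\qquad dY=\sqrt\rho\,B(t)^{1/2}X\,dt+dw_2,\qquad X(0)=0,
$$
driven by independent Brownian motions. The state is excited while the ray crosses the transmit region and observed while it crosses the receive region. The error covariance of its Kalman filter satisfies
$$
\dot P=A(t)-2\sigma P-\rho PB(t)P,\qquad P(0)=0. \tag{5}
$$
Define
$$
\Lambda_\sigma(A,B)=\lim_{T\to\infty}\frac1T\int_Z\int_0^T\rho\operatorname{tr}\big(B(t)P(t)\big)\,dt\,dz. \tag{6}
$$

**Lemma 3.1** The limit (6) exists for $\sigma\ge0$, and
$$
0\le\Lambda_\sigma-\Lambda_{\sigma'}\le4|\Omega|(\sigma'-\sigma)\qquad(\sigma\le\sigma'). \tag{7}
$$
If $\sigma>0$, $\tau\in\mathbb R$, $g(s)=\gamma(s-\tau-i\sigma)$ and $G=[g]$, then
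$$N^{-1}\log\det(1+\rho G^*BGA)\to\Lambda_\sigma(A,B).$$

**Proof.** Put $h(t)=e^{-\sigma t}1_{t>0}$, and let $\mathcal K_T$ have kernel $B(t)^{1/2}h(t-s)A(s)^{1/2}$ on $[0,T]$. By Duncan's theorem [22], the inner integral in (6) is twice the mutual information of $X$ and $Y$ on $[0,T]$. Since the processes are Gaussian, it equals $\log\det(1+\rho\mathcal K_T^*\mathcal K_T)$.

Let $\sigma>0$. By invariance of $dz$, the quantity $T^{-1}\int_Z\operatorname{tr}(\mathcal K_T^*\mathcal K_T)^kdz$ converges to
$$
\mu_k=\int_Z\int_{\mathbb R^{2k-1}}\prod_{j=1}^kh(s_{2j-1}-s_{2j-2})h(s_{2j-1}-s_{2j})\operatorname{tr}\big(B(s_1)A(s_2)\cdots A(s_{2k})\big)ds\,dz, \tag{8}
$$
where $s_0=s_{2k}=0$. Given $\eta>0$, choose a polynomial with
$$\Big|\log(1+\rho\lambda)-\sum_{k\ge1}r_k\lambda^k\Big|\le\eta\lambda\qquad\text{for }0\le\lambda\le\|A\|_\infty\|B\|_\infty/\sigma^2 .$$
This interval contains the spectrum of $\mathcal K_T^*\mathcal K_T$. Hence (6) exists and
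$$
\Big|\Lambda_\sigma-\sum r_k\mu_k\Big|\le\eta\mu_1. \tag{9}
$$

We have $\hat g(t)=i\vartheta(t)e^{i\tau t}h(t)$. Apply Theorem 2.3 to $(G^*BGA)^k$. The phases cancel. The factors $\vartheta$ may be omitted, since consecutive times differ by more than $\delta$ wherever the integrand is nonzero. So $N^{-1}\operatorname{tr}(G^*BGA)^k\to\mu_k$. Since $\|G\|\le1/\sigma$, the same polynomials prove the last assertion.

Finally, let $P,P'$ solve the Riccati equation with rates $0\le\sigma\le\sigma'$ and a common positive definite initial value. Then $P\ge P'>0$ by comparison, and
$$
\frac d{dt}\log\frac{\det P}{\det P'}=4(\sigma'-\sigma)+\operatorname{tr}A(P^{-1}-P'^{-1})-\rho\operatorname{tr}B(P-P').
$$
The logarithm starts at zero and is nonnegative, and the middle term is nonpositive. Therefore $0\le\int_0^T\rho\operatorname{tr}B(P-P')\,dt\le4(\sigma'-\sigma)T$. Letting the initial value tend to zero proves (7) and the existence of $\Lambda_0$. $\bullet$

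### 3.3 Random Sampling

Fix $R$. For $\xi=(x,e)\in K\times S^2$ define a vector in the finite dimensional range of $\Pi$ by
$$
\varphi_\xi=\sqrt{3/N}\sum_{|\omega_k-\omega|\le R}(e\cdot\psi_k(x))\,\psi_k .
$$
For a real function $v$ on $K\times S^2$ put $V(x)=3\int v(x,e)\,ee^Tde$, and define
$$W[v]=N\int v\,\varphi_\xi\varphi_\xi^*\,d\xi=\Pi V\Pi,\qquad\|v\|_w=\|V\|_{H^{-1/2}} .$$
By Lemma 2.1, with constants depending on $R$,
$$
|\varphi_\xi|\le C,\qquad\|W[v]\|\le\|v\|_\infty,\qquad\|W[v]\|_2\le C\sqrt N\,\|v\|_w. \tag{10}
$$
The map $v\mapsto V$ is compact from $L^2(K\times S^2)$ to $H^{-1/2}$. This compactness takes the place of any statistical assumption on the modes.

Let $W=\sum\varphi_\xi\varphi_\xi^*$, summed over a Poisson process of intensity $N\alpha\,d\xi$. Then
$$
\mathbb E\|W\|_2^2=\|W[\alpha]\|_2^2+N\int\alpha|\varphi_\xi|^4d\xi\le CN. \tag{11}
$$
Below, $p$ and $q$ range over measurable functions on $K\times S^2$ with values in $(0,1]$, and $\ell(p)=p-1-\log p$.

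**Theorem 3.2** For each $C_0$, uniformly over matrices $S\ge0$ with $\|S\|_2^2\le C_0N$,
$$
\mathbb E\,\Big|\log\det(1+SW)-\inf_p\Big\{\log\det(1+SW[\alpha p])+N\int\alpha\,\ell(p)\,d\xi\Big\}\Big|=o(N).
$$

**Proof.** We use two facts about a function $\Phi$ of a Poisson process with finite intensity measure $t\lambda$ [23, Chapters 18, 19]. If $\Delta_\xi\Phi$ is the change caused by adding the point $\xi$, then
$$\operatorname{Var}\Phi\le t\int\mathbb E(\Delta_\xi\Phi)^2d\lambda,\qquad\frac d{dt}\mathbb E\Phi=\int\mathbb E\Delta_\xi\Phi\,d\lambda .$$
In our applications $\Delta_\xi\Phi$ is bounded for each fixed $\omega$.

For $Y\ge0$ put
$$
\Psi(Y)=\log\det(1+SY),\qquad T=S^{1/2}(1+S^{1/2}YS^{1/2})^{-1}S^{1/2},\qquad u(\xi)=\varphi_\xi^*T\varphi_\xi .
$$
Then $0\le T\le S$ and $d\Psi=\operatorname{tr}(T\,dY)$. Adding $\varphi_\xi\varphi_\xi^*$ to $Y$ increases $\Psi$ by $\log(1+u(\xi))$ and decreases $T$ by $T\varphi_\xi\varphi_\xi^*T/(1+u(\xi))$. By (10),
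$$
\Big|\int vu\,d\xi\Big|=N^{-1}|\operatorname{tr}(TW[v])|\le C\|v\|_w. \tag{12}
$$
In particular $\|u\|_{L^2}\le C$, and so $\operatorname{Var}\Psi(W)\le CN$. It remains to find $\mathbb E\Psi(W)$.

First we show that $u$ concentrates. Let $Y=W_t+Q$, where $W_t$ has intensity $tN\alpha$ with $0\le t\le1$, and $Q\ge0$ is deterministic. Adding a point changes $\int vu$ by at most $N^{-1}\|v\|_\infty|T\varphi_\xi|^2/(1+u(\xi))$. Since $|T\varphi_\xi|^2\le\|S\|u(\xi)$, we obtain
$$
\operatorname{Var}\int vu\le N^{-2}\|v\|_\infty^2\|S\|\;\mathbb E\operatorname{tr}(T^2W[\alpha])\le C\|v\|_\infty^2N^{-1/2}.
$$
Expand $u$ in an orthonormal basis of bounded functions. Each coefficient has variance tending to zero. By (12) and compactness, the tail of the expansion is uniformly small in $L^2$. Hence, uniformly in $t$, $Q$ and $S$,
$$
\mathbb E\|u-\mathbb Eu\|_{L^2}^2\to0. \tag{13}
$$

Now we interpolate. For a family $p_t$, $0\le t\le1$, put $Q_t=\int_t^1W[\alpha p_s]\,ds$ and $\bar p=\int_0^1p_t\,dt$. Let $u_t$ correspond to $Y=W_t+Q_t$. Differentiating $\mathbb E\Psi(W_t+Q_t)$ gives
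$$
\mathbb E\Psi(W)=\Psi(W[\alpha\bar p])+N\int_0^1\!\!\int\alpha\,\mathbb E\big[\log(1+u_t)-p_tu_t\big]d\xi\,dt. \tag{14}
$$
We have $\log(1+u)-pu\le\ell(p)$, with equality when $p=1/(1+u)$. Taking $p_t$ independent of $t$ proves the upper bound.

For the lower bound, choose $p_t=1/(1+\mathbb Eu_t)$. This amounts to solving the matrix equation
$$\dot Q_t=-W[\alpha/(1+\mathbb Eu_t)],\qquad Q_1=0,$$
backwards in time. The right side is bounded, nonpositive, continuous in $t$ and Lipschitz in $Q_t\ge0$, so Picard iteration gives a solution with $Q_t\ge0$. For this choice the expectation in (14) is at least $\ell(p_t)-\mathbb E|u_t-\mathbb Eu_t|$. By (13) and the convexity of $\ell$,
$$\mathbb E\Psi(W)\ge\Psi(W[\alpha\bar p])+N\int\alpha\,\ell(\bar p)\,d\xi-o(N).\qquad\bullet$$

## 4 Channel Capacity

For controls $p,q$ as above, put
$$
A_p(x)=3\alpha(x)\int p(x,e)\,ee^Tde,\qquad B_q(x)=3\beta(x)\int q(x,e)\,ee^Tde .
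$$
Consider the following control problem for the Riccati equation (5):
$$
J_\sigma(\rho)=\inf_{p,q}\Big\{\Lambda_\sigma(A_p,B_q)+\int\alpha\,\ell(p)\,d\xi+\int\beta\,\ell(q)\,d\xi\Big\}. \tag{15}
$$
It involves neither the frequency nor the modes. In the lossless case only, we shall let $\omega\to\infty$ through frequencies satisfying

**(B)** $\#\{k:|\omega_k-\omega|\le4\}=O(\omega^2)$.

**Theorem 4.1** Assume (A). Let $\sigma\ge0$, and if $\sigma=0$ assume (B). Then for every $\rho>0$,
$$\mathbb E\,|N^{-1}I_\omega(\rho)-J_\sigma(\rho)|\to0 .$$
There is a unique measure $\nu$ of mass $a$ on $[0,\infty)$ with $\int\log(1+\rho\lambda)\,d\nu=J_\sigma(\rho)$ for all $\rho>0$. The eigenvalue counting measure of $H^*H$, averaged over the band and divided by $N$, converges weakly to $\nu$ in probability. For every $r>0$, in probability,
$$
\frac{C_\omega(r)}N\to\inf_{\rho>0}\Big\{\frac r\rho+\int_{\rho\lambda>1}\ell\Big(\frac1{\rho\lambda}\Big)d\nu(\lambda)\Big\}. \tag{16}
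$$

**Proof.** *Step 1: the damped cavity.* Let $\sigma>0$, fix $|\tau|\le3$, and put $\zeta=\omega+\tau+i\sigma$. For a function $f$, let $H[f]$ have entries $(3/N)\,e_i'\cdot[f](y_i,x_j)e_j$. By Lemma 2.1(a), each entry has second moment at most $C|f|_*^2/N$. Hence
$$
\mathbb E\|H[f]\|_2^2\le CN|f|_*^2. \tag{17}
$$
By (2), $H(\zeta)=H[g_\omega]$ with $|g_\omega-g|_*=O(1/\omega)$, where $g$ is as in Lemma 3.1. Put $g_R=g1_{[-R,R]}$ and $\eta_R=|g-g_R|_*$, so that $\eta_R\to0$ as $R\to\infty$. By (1) and (17), replacing $H(\zeta)$ by $H[g_R]$ changes $F/N$ by $O(\eta_R)+o(1)$ in mean.

Next replace $n,m$ by independent Poisson numbers with means $Na,Nb$. On average this adds or removes $o(N^2)$ entries, so it changes $F/N$ by $o(1)$ in mean. With $G_R=[g_R]$ we are left with
$$F_R=\log\det(1+\rho G_R^*W'G_RW),$$
where $W$ and $W'$ are the independent Poisson sums of section 3.3 for $\alpha$ and $\beta$.

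Condition on $W'$ and apply Theorem 3.2 with $S=\rho G_R^*W'G_R$. By (11), $\|S\|_2^2/N$ is bounded in probability. By (12), $N^{-1}\log\det(1+SW[\alpha p])$ is Lipschitz in $\alpha p$ for the seminorm $\|\cdot\|_w$, and the set of all $\alpha p$ is totally bounded in this seminorm. Divide it into finitely many parts of small diameter, and choose in each part a control of nearly least penalty $\int\alpha\ell(p)$. This reduces the infimum, with arbitrarily small error, to a finite set of controls independent of $\omega$.

For each of these controls, apply Theorem 3.2 to $W'$ with $S=\rho G_RW[\alpha p]G_R^*$, and reduce the infimum over $q$ in the same way. Up to an error that is arbitrarily small in probability, $F_R/N$ is then the minimum over finitely many pairs of
$$
N^{-1}\log\det(1+\rho G_R^*B_qG_RA_p)+\int\alpha\ell(p)+\int\beta\ell(q).
$$
We may include among these pairs a near minimizer of (15). By (1) and Lemmas 2.1(a) and 3.1, the first term equals $\Lambda_\sigma(A_p,B_q)+O(\eta_R)+o(1)$, with a constant independent of $p,q,R$. Letting $R\to\infty$ shows that $F(\zeta)/N\to J_\sigma(\rho)$ in probability.

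Since $\log(1+s^2)\le s$ for $s\ge0$, we have $F\le\sqrt{\rho n}\,\|H\|_2$. By (17), $\mathbb EF^2\le CN^2$ uniformly in $\tau$. So the convergence holds in mean and can be integrated over $\tau$.

*Step 2: the lossless cavity.* For $|\operatorname{Re}\zeta-\omega|\le3$ and $|\operatorname{Im}\zeta|\le2$, formula (2) gives
$$
H(\zeta)=H[f_\zeta]+\sum_{|\omega_k-\omega|\le4}c_k(\zeta)H_k .
$$
The first term is holomorphic, with $|f_\zeta|_*\le C$. The coefficients satisfy $|c_k(\zeta)|\le C/|\omega_k-\zeta|$. The matrix $H_k$ has entries $(3/N)(e_i'\cdot\psi_k(y_i))(e_j\cdot\psi_k(x_j))$. It has rank at most one, and $\mathbb E\|H_k\|^2\le C$ because $\psi_k$ is normalized.

The function $X\mapsto\log\det(1+|X|)$ is subadditive [24], and $1+s^2\le(1+s)^2$. Therefore
$$
F(\zeta)\le C\sqrt n\,\|H[f_\zeta]\|_2+2\sum_k\log\Big(1+\frac{C\|H_k\|}{|\omega_k-\zeta|}\Big).
$$
Put $Y(s)=\int_{-3}^3F(\omega+\tau+is)\,d\tau$. By (17) and (B), $\mathbb EY(s)\le CN$ for all $|s|\le2$.

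Every minor of $H$ is affine in each $c_k$, so it becomes holomorphic on multiplication by $\prod_k(\zeta-\omega_k)$. Also $e^F$ is a positive combination of squared moduli of minors. Hence $F+2\sum_k\log|\zeta-\omega_k|$ is subharmonic.

Let $w\ge0$ belong to $C_c^\infty(-3,3)$, and put $\Phi(s)=\int w(\tau)F(\omega+\tau+is)\,d\tau$. This function is continuous, since $F$ has only logarithmic singularities. Subharmonicity gives, in the sense of distributions,
$$
\Phi''\ge-4\pi M_w\delta_0-\|w''\|_\infty Y,\qquad M_w=\sum_kw(\omega_k-\omega)\le CN .
$$
Thus
$$\Phi(s)+2\pi M_w|s|+\|w''\|_\infty\int_0^s(s-s')Y(s')\,ds'$$
is convex and nonnegative on $[-2,2]$. Its Lipschitz constant on $[-1,1]$ is at most the sum of its values at $\pm2$. It follows that
$$\mathbb E|\Phi(s)-\Phi(0)|\le C_wNs\qquad(0<s\le1).$$
By Step 1, $\Phi(s)/N\to J_s\int w$ in mean, and by (7), $|J_s-J_0|\le4|\Omega|s$. Hence $\Phi(0)/N\to J_0\int w$ in mean. Since $F\ge0$, we finish by approximating the indicator of the band from above and below.

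*Step 3: eigenvalues and water-filling.* Let $\nu_\omega$ be the normalized counting measure in the statement. Its mass tends to $a$. Every sequence of frequencies has a subsequence along which, almost surely, $\int\log(1+\rho\lambda)\,d\nu_\omega\to J_\sigma(\rho)$ for all rational $\rho>0$.

Taking $p=q=1$ and using (7) gives $J_\sigma(\rho)\le C\rho/s+4|\Omega|s$ for every $s>0$. So $J_\sigma(\rho)\to0$ as $\rho\to0$. Moreover $\log(1+\lambda)\le2\log(1+\rho\lambda)$ for $\lambda\ge\rho^{-2}$. The measures $\nu_\omega$ are therefore tight, and $\log(1+\lambda)$ is uniformly integrable for them.

Every limit point has mass $a$ and transform $J_\sigma$, first for rational $\rho$ and then, by monotonicity, for all $\rho$. Differentiation in $\rho$ recovers its Stieltjes transform, so the limit point is unique.

Finally, water-filling says that $C_\omega(r)/N$ equals the right side of (16) with $\nu_\omega$ in place of $\nu$. The integral there is increasing in $\rho$ and converges to a continuous limit, hence locally uniformly. Small values of $\rho$ are excluded by the term $r/\rho$. Restricting to $\rho\le\rho_1$ changes the infimum by at most $r/\rho_1$. This proves (16). $\bullet$

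**Remark 4.2 (The Assumptions).** Condition (A) is the usual hypothesis for two-term Weyl asymptotics. It holds, for example, for polyhedra, for balls and for ergodic billiards. In a rectangular box, (B) holds at all frequencies by counting lattice points. In any Lipschitz cavity the number of modes below $\lambda$ is $O(\lambda^3)$ [25], so (B) holds outside a set of frequencies of arbitrarily small upper density.

**Remark 4.3 (Saturation).** Linear growth ends at the scale $\omega^2$. Let $\sigma>0$. A ray cannot meet both antenna regions within a time $\delta$, so $\mathcal K_T$ has rank at most $2(T/\delta+1)$. Taking $p=q=1$ in (15) gives
$$J_\sigma(\rho)\le\frac{2|\Omega|}\delta\log\Big(1+\frac{\rho\|\alpha\|_\infty\|\beta\|_\infty}{\sigma^2}\Big),$$
which grows only logarithmically with the antenna densities.

## 5 The Universal Law

A ray is *equidistributed* if $T^{-1}\int_0^Tv(x_t)\,dt\to|\Omega|^{-1}\int v$ for every $v\in C_c(\Omega)$. Nothing is required of its direction or polarization. Such a ray is not periodic. Almost every ray is equidistributed in an ergodic billiard and, by Kronecker's theorem, in a rectangular box.

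Let $J^\varepsilon(\rho)$ be the value of (15) for the data $(\varepsilon\alpha,\varepsilon\beta,\varepsilon\sigma)$. Put
$$
\mathcal U(a,b,\kappa;\rho)=\min_{0<p,q\le1}\Big\{2\sqrt{\kappa^2+\rho\,ab\,pq}-2\kappa+a\,\ell(p)+b\,\ell(q)\Big\},
$$
where now $p$ and $q$ are numbers.

**Theorem 5.1** Assume (A). If almost every ray is equidistributed, then for all densities $\alpha,\beta$ as in section 2, all $\sigma\ge0$ and all $\rho>0$,
$$
\lim_{\varepsilon\to0}\varepsilon^{-1}J^\varepsilon(\rho)=\mathcal U(a,b,\sigma|\Omega|;\rho). \tag{18}
$$
Conversely, if (18) holds for one $\sigma>0$ and all $\alpha,\beta,\rho$, then almost every ray is equidistributed.

**Proof.** *Step 1: averaging.* This step uses only (A). The maps $X\mapsto O_t^*X(z_t)O_t$ form a unitary group on the square integrable fields of operators $X(z)$ on $\theta^\perp$. Let $\mathcal M_T$ be its average over $[0,T]$. By von Neumann's theorem, $\mathcal M_T$ converges strongly to a projection $\mathcal M_\infty$. For a matrix field $V$ supported in $K$ put $\bar V=\mathcal M_\infty V(0)$.

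A ray that reaches $K$ within time $\delta$ does so without reflection. Plancherel's theorem therefore gives
$$
\|\mathcal M_\delta V(0)\|_{L^2(Z)}^2\le C\int|\hat V(k)|^2\int_{S^2}\Big(\frac{\sin(\delta k\cdot\theta/2)}{\delta k\cdot\theta/2}\Big)^2d\theta\,dk\le C\|V\|_{H^{-1/2}}^2 .
$$
So $V\mapsto\mathcal M_\delta V(0)$ is compact on $L^2(K)$, and so is $V\mapsto\bar V$. Since $\|\mathcal M_T-\mathcal M_T\mathcal M_\delta\|\le2\delta/T$, it follows that $\mathcal M_TV(0)\to\bar V$ uniformly on bounded subsets of $L^2(K)$.

Let $\sigma>0$. Write (8) for the data $(\varepsilon A_p,\varepsilon B_q,\varepsilon\sigma)$ and rescale time. Then $\varepsilon^{-1}\mu_k$ is given by (8) with the original $h$ and with matrices $B_q(s_j/\varepsilon)$ and $A_p(s_j/\varepsilon)$. By invariance of $dz$, we may average $s_0=s_{2k}$ over $[0,1]$.

The weight is now an integrable function of $2k$ variables. Approximate it in $L^1$ by step functions on rectangular boxes. On each box the integral is the trace of a product of time averages, and these converge to $\bar B_q$ and $\bar A_p$. Hence, uniformly in $p$ and $q$,
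$$
\varepsilon^{-1}\mu_k\to\int_Z\operatorname{tr}(\bar B_q\bar A_p)^kdz\cdot\frac1{2\pi}\int\frac{ds}{(\sigma^2+s^2)^k}.
$$
The polynomials in (9) can be chosen independently of $\varepsilon,p,q$. Also
$$\frac1{2\pi}\int\log\Big(1+\frac{\rho\lambda}{\sigma^2+s^2}\Big)ds=f(\lambda),\qquad f(\lambda):=\sqrt{\sigma^2+\rho\lambda}-\sigma .$$
We conclude that
$$
\lim_{\varepsilon\to0}\varepsilon^{-1}J^\varepsilon(\rho)=\inf_{p,q}\Big\{\int_Z\operatorname{tr}f(\bar B_q\bar A_p)\,dz+\int\alpha\ell(p)+\int\beta\ell(q)\Big\}. \tag{19}
$$

*Step 2: constant controls are optimal.* Under equidistribution, $\bar A_1$ and $\bar B_1$ are the scalar matrices $a/|\Omega|$ and $b/|\Omega|$. Constant controls in (19) then give exactly the expression defining $\mathcal U$.

Consider general controls. We may suppose them bounded away from zero, since replacing $p$ by $\max(p,\eta)$ lowers the penalty and changes $\bar A_p$ by $O(\eta)$. Define numbers $p_0,q_0$ by
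$$\log p_0=a^{-1}\int\alpha\log p\,d\xi,\qquad\log q_0=b^{-1}\int\beta\log q\,d\xi .$$
The map $v\mapsto E_v=(|\Omega|/a)\bar A_v$ is linear and positive, and $E_1$ is the identity matrix. Apply it to the inequalities $\log p\le\log c+p/c-1$ for rational $c>0$, and evaluate on the eigenvectors of $E_p$. Optimizing $c$ for each eigenvector gives $\operatorname{tr}E_{\log p}\le\log\det E_p$ almost everywhere. Since $\int_Z\operatorname{tr}\bar A_v\,dz=2\int\alpha v\,d\xi$, we obtain
$$
\frac1{2|\Omega|}\int_Z\log\det\bar A_p\,dz\ge\log\frac{ap_0}{|\Omega|},
$$
and likewise for $\bar B_q$.

The function $s\mapsto f(e^s)$ is convex and increasing. Jensen's inequality, over $z$ and over the two eigenvalues of $\bar B_q\bar A_p$, yields
$$
\int_Z\operatorname{tr}f(\bar B_q\bar A_p)\,dz\ge2|\Omega|\,f\big(ab\,p_0q_0/|\Omega|^2\big).
$$
Since $s\mapsto\ell(e^s)$ is convex, we also have $\int\alpha\ell(p)\ge a\ell(p_0)$ and $\int\beta\ell(q)\ge b\ell(q_0)$. This proves (18) for $\sigma>0$.

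By (7), replacing $\sigma$ by zero changes $\varepsilon^{-1}J^\varepsilon$ by at most $4|\Omega|\sigma$. As $\mathcal U$ is continuous in $\kappa$, (18) holds for $\sigma=0$ as well.

*Step 3: the converse.* Let $\rho\to0$ in (19). Near minimizers have penalties $O(\rho)$, so $\alpha p\to\alpha$ and $\beta q\to\beta$ in $L^2$. The right side of (19) is therefore $(\rho/\sigma)\int_Z\bar\alpha\bar\beta\,dz+o(\rho)$, where the bars denote time averages along rays. In the same way, the right side of (18) is $\rho ab/(\sigma|\Omega|)+o(\rho)$. Thus (18) implies
$$
\int_Z\Big(\bar\alpha-\frac a{|\Omega|}\Big)\Big(\bar\beta-\frac b{|\Omega|}\Big)dz=0 \tag{20}
$$
for all admissible $\alpha,\beta$.

Let $v\in C_c(\Omega)$ be nonnegative and nonzero. Restrict $v$ to alternate thin slabs, separated by much thinner gaps. This gives bounded densities $\alpha_j,\beta_j$ with disjoint supports, both converging weakly to $v/2$. Time averaging is a compact map on $L^2(\operatorname{supp}v)$, by the estimate in Step 1. So (20) passes to the limit and gives $\bar v=|\Omega|^{-1}\int v$ almost everywhere. Birkhoff's theorem, applied to a countable dense family of such $v$, shows that almost every ray is equidistributed. $\bullet$

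The function $\mathcal U$ is homogeneous of degree one in $(a,b,\kappa)$, so (18) is the formula stated in the introduction. Step 3 of the proof of Theorem 4.1 applies without change to the measures $\varepsilon^{-1}\nu$. The eigenvalue distribution, and the capacity at power $\varepsilon r$, therefore have universal limits too after division by $\varepsilon$.

**Remark 5.2 (Rayleigh Fading).** Put $\rho=\kappa\rho'$ and let $\kappa\to\infty$. Then
$$
\mathcal U\to\min_{p,q}\{\rho'ab\,pq+a\ell(p)+b\ell(q)\}=-a\log p-b\log q-\rho'ab\,pq,
$$
where on the right $p=1/(1+\rho'bq)$ and $q=1/(1+\rho'ap)$. This is the limit of $N^{-1}\log\det(1+\rho'X^*X)$ for an $m\times n$ matrix $X$ with independent Gaussian entries of variance $1/N$ [2, 4]. In this iterated limit, the large-array Rayleigh formula is thus a consequence of Maxwell's equations.

**Remark 5.3 (Lossless Cavities).** For $\kappa=0$ the volume disappears as well:
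$$
\mathcal U=-a\log(1-s/a)-b\log(1-s/b),
$$
where $s\in(0,\min(a,b))$ solves $s^2=\rho(a-s)(b-s)$. For $a=b$ this gives
$$
\frac{\mathcal U}a=2\log(1+\sqrt\rho)=\frac2\pi\int_0^\infty\frac{\log(1+\rho t^2)}{1+t^2}\,dt .
$$
The limiting singular values of $H$ then have the half-Cauchy density $2/(\pi(1+t^2))$, in place of the quarter circle of the Rayleigh model.

## 6 Conclusion

For randomly placed arrays of order $\omega^2$ dipoles, and under (A) and (B) as stated, the capacity of a Maxwell cavity is determined by the control problem (15) along its rays. In the limit of small densities and damping, the universal law holds exactly when the rays equidistribute in space. It therefore holds in a rectangular box and fails in a ball.

The limit $\omega\to\infty$ is taken before $\varepsilon\to0$, and no rate of convergence is obtained. Arrays of a prescribed size $o(\omega^2)$ are thus not covered. Neither are antennas that scatter or absorb the field. It is natural to ask whether a Riccati equation along the rays also governs that case.
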